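# Sharp Error Bounds for Gaussian Nyström Sketches of Indefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank-$r$ approximation of a symmetric matrix $A$ from one Gaussian sketch $AX$ with $s$ columns. The Nyström method is well understood when $A$ is positive semidefinite, but for indefinite $A$ its core $X^TAX$ can be nearly singular. Nakatsukasa and Park proposed to oversample by a constant factor and truncate the core to rank $r$, and left the analysis of this algorithm open. We prove an error bound for it in every unitarily invariant norm, for every oversampling factor above one and with no assumption on the spectrum. In the nuclear norm, its worst-case expected error is $1+\Theta(\sqrt{r/s})$ times the optimum. We then show that a different use of the same sketch attains $1+O(r/s)$ in both the nuclear and the Frobenius norm. No method based on $s$ non-adaptive matrix-vector products has a better rate.

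## 1. Introduction

The usual setting for the Nyström method involves a positive semidefinite matrix $A\in\mathbb R^{n\times n}$, a test matrix $X\in\mathbb R^{n\times s}$, and the approximation

$$A\approx AX\,(X^TAX)^\dagger\,(AX)^T .$$

The method reads $A$ once and preserves symmetry, and it is a standard tool in kernel learning (Williams and Seeger, 2001; Gittens and Mahoney, 2016). For Gaussian $X$, the best rank-$r$ part of this approximation has expected nuclear-norm error at most $1+r/(s-r-1)$ times the optimum (Tropp et al., 2017b).

Many symmetric matrices in machine learning are indefinite, including adjacency matrices, similarity matrices and Hessians of non-convex losses. Their positive and negative eigenvalues can cancel in the core $X^TAX$, and inverting the core can then cause an arbitrarily large error. Nakatsukasa and Park (2023) proposed Algorithm 1 as a remedy. They recommend $s=1.5r$ and report that the method is robust in experiments.

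> **Algorithm 1: Nyström approximation with a truncated core**
>
> **Input:** a symmetric $A\in\mathbb R^{n\times n}$, a target rank $r$ and a sketch size $s>r$.
>
> **Output:** a symmetric matrix $\hat A$ of rank at most $r$.
>
> *Step 1:* Draw a Gaussian $X\in\mathbb R^{n\times s}$ and compute $AX$.
>
> *Step 2:* Form the core $W=X^TAX$.
>
> *Step 3:* Obtain $[W]_r$ by keeping the $r$ eigenvalues of $W$ of largest modulus.
>
> *Step 4:* Return $\hat A=AX\,[W]_r^\dagger\,(AX)^T$.

As Nakatsukasa and Park point out, their analysis does not cover Algorithm 1. Their Theorem 3.1 truncates the core with a projector built from the unknown eigenvectors of $A$, and it conditions on an event that requires rapid spectral decay. Epperly (2025, Remark 2.10) notes that the success of the algorithm is only partly explained, and raises the question of what the right algorithm for indefinite matrices is.

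Later work has concentrated on column sampling. Chen et al. (2026) compute a different core by two-sided least squares. Bhattacharjee et al. (2026) prove additive spectral-norm bounds for a truncated sampled core. For Gaussian sketches, Andoni and Nguyen (2013) and Swartworth and Woodruff (2023) show that the spectrum of the core approximates that of $A$ up to an additive error. Such estimates do not control $[W]_r^\dagger$ once the $r$-th eigenvalue of $A$ is smaller than that error.

In this paper we analyze Algorithm 1 itself. The key step is to show that the tail of the spectrum cannot make the truncated core singular. On the contrary, the $r$-th singular value of $W$ is at least a constant multiple of the perturbation that the tail causes. This gives a relative-error bound for every symmetric matrix whenever $s\ge\gamma r$ with $\gamma>1$ fixed. We also show that Algorithm 1 needs $s=\Theta(r/\varepsilon^2)$ to reach the factor $1+\varepsilon$ in the nuclear norm, whereas the best non-adaptive method needs $s=\Theta(r/\varepsilon)$.

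Section 2 fixes notation and recalls some facts about Gaussian matrices. Section 3 gives the error bounds, and Section 4 gives examples that establish their sharpness. We discuss the remaining questions in Section 5. The upper bounds for Algorithm 1 are proved in the appendices.

## 2. Framework

Let $A$ be real and symmetric, with eigenvalues ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. For a symmetric $B$, we write $[B]_j$ for a best rank-$j$ approximation obtained by truncating its eigendecomposition, and we put $A_j=[A]_j$. The tail of $A$ is measured by

$$\tau_j=\sum_{i>j}|\lambda_i|,\qquad F_j=\Big(\sum_{i>j}\lambda_i^2\Big)^{1/2},\qquad t_j=\sum_{i>j}\lambda_i .$$

The test matrix $X$ has independent $N(0,1/s)$ entries. This scaling does not affect $\hat A$. By orthogonal invariance we take $A$ to be diagonal in the proofs of upper bounds, and we pad it with zeros so that $n\ge 2s$. If $A$ has rank at most $r$, both approximations studied here equal $A$ almost surely. We therefore assume $\tau_r>0$.

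Throughout, $s\ge\gamma r$ for a fixed $\gamma>1$. The letters $c,C,s_0$ denote positive constants that depend only on $\gamma$ and may change from line to line. We call a random variable $\xi\ge0$ *tame* if

$$\Pr[\xi>Cu]\le u^{-cs}\qquad\text{for all }u\ge1,$$

and we write $a\prec b$ if $a\le\xi b$ for a tame $\xi$. A factor $C^s$ in front of the probability bound can be absorbed into the constants. Hence sums and products of a bounded number of tame variables are tame. A tame variable satisfies $\mathbb E\xi^2\le C$ once $s\ge s_0$.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_{(j)}=\sigma_1+\dots+\sigma_j$ is the Ky Fan norm.

**Proposition 1.** *Let $B$ be a fixed symmetric matrix of order $n$, and let $T$ be a fixed matrix with $n$ columns.*

*(a) $\|X^TBX-s^{-1}\operatorname{tr}(B)I\|\prec\|B\|+\|B\|_F/\sqrt s$.*

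*(b) $\|TX\|\prec\|T\|+\|T\|_F/\sqrt s$ and $\|TX\|_F\prec\|T\|_F$.*

*(c) If $G$ is $a\times b$ with independent $N(0,1/s)$ entries, $a\le b\le s$ and $b-a+1\ge cs$, then $\|G^\dagger\|\prec1$.*

*Parts (a) and (b) remain true if columns of $X$ are deleted.*

*Proof.* For a fixed unit vector $v$, Bernstein's inequality gives

$$|v^TX^TBXv-\operatorname{tr}(B)/s|\le C(\|B\|_F\sqrt x+\|B\|x)/s$$

with probability at least $1-2e^{-x}$. Taking $x=3su$ and a union bound over a $1/4$-net of size $9^s$ proves (a). The first claim of (b) is (a) with $B=T^TT$. The second follows from Jensen's inequality and a Chernoff bound, since $\|TX\|_F^2/\|T\|_F^2$ is a convex combination of $\chi_s^2/s$ variables. Part (c) follows from the bound

$$\Pr\big[\|G^\dagger\|\ge e\sqrt{sb}\,u/(b-a+1)\big]\le u^{-(b-a+1)} .$$

For $a\ge2$ this is Proposition A.3 of Halko et al. (2011). For $a=1$ it follows from the Chernoff bound $\Pr[\chi^2_q\le x]\le(ex/q)^{q/2}$. ∎

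## 3. Truncation of the core

**Definition 1.** Let $W=X^TAX$ and $[W]_r=U\Theta U^T$, where $U$ has $r$ orthonormal columns and $\Theta$ is diagonal. Put $M=[W]_r^\dagger$ and $P=UU^T$. The *truncated-core approximation* is $\hat A=AXMX^TA$.

We will see that $\Theta$ is invertible almost surely. Two descriptions of $\hat A$ will be useful. The first is

$$\hat A=Z\Theta Z^T,\qquad Z=AXU\Theta^{-1},\qquad X^TZ=U. \tag{1}$$

Thus $Z$ extends the leading eigenvectors of the core to all $n$ coordinates. For column sampling, Tang et al. (2013) give this factorization of the truncated-core approximation into a spectral embedding and its least-squares extension.

For the second, write $A=\operatorname{diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_1$ of order $r$, and split the rows of $X$ accordingly into $G_1$ and $G_2$. Put

$$E=G_2^T\Lambda_2G_2,\qquad H=G_1^\dagger .$$

Since $W-E=G_1^T\Lambda_1G_1$ and $G_1H=I$, we have $\Lambda_1G_1=H^T(W-E)$ and $\Lambda_1=H^T(W-E)H$. Using $MW=WM=P$, we find that the blocks of $\hat A$ satisfy

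$$\begin{aligned}
\Lambda_1-\hat A_{11}&=H^T\big(W-[W]_r-E+PE+EP-EME\big)H,\\
\hat A_{21}&=\Lambda_2G_2(P-ME)H,\\
\hat A_{22}&=\Lambda_2G_2MG_2^T\Lambda_2 .
\end{aligned}\tag{2}$$

The matrix $W-E$ has rank $r$, so $\sigma_i(W-[W]_r)\le\sigma_i(E)$ for all $i$. The error is therefore governed by the tail, provided that $ME$ and $MG_2^T\Lambda_2$ are bounded.

### 3.1 The truncated core and principal components

Suppose that $A$ is positive semidefinite. Let $P_Y$ be the projector onto the $r$ leading left singular vectors of $Y=A^{1/2}X$. Then $W=Y^TY$, and so

$$\hat A=A^{1/2}P_YA^{1/2},\qquad \|A-\hat A\|_*=\operatorname{tr}\big(A(I-P_Y)\big). \tag{3}$$

This is the reconstruction error of principal component analysis with $s$ samples from $N(0,A)$. In this case the factor $1+\varepsilon$ at $s=O(r/\varepsilon^2)$ follows, with constant probability, from the projection-cost preserving sketches of Cohen et al. (2015). For indefinite $A$ there is no such formula, and $\hat A$ can have much larger norm than $A$.

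### 3.2 Approximation error

Our main result is the following bound, proved in Appendix A. In it, $I_r$ denotes an orthogonal projector of rank $r$.

**Theorem 1.** *Let $A$ be symmetric, $s\ge\gamma r$ and $u\ge1$. With probability at least $1-u^{-cs}$, every unitarily invariant norm $\|\cdot\|_{\rm ui}$ satisfies*

$$\|A-\hat A\|_{\rm ui}\le Cu\Big(\|A-A_r\|_{\rm ui}+\kappa\,\|I_r\|_{\rm ui}\Big),\qquad \kappa=\frac{F_{2r}}{\sqrt s}+\frac{|t_{2r}|}{s}.$$

We have $F_{2r}^2\le|\lambda_{2r+1}|\tau_r\le\tau_r^2/r$ and $|t_{2r}|\le\tau_r$, so $r\kappa\le2\tau_r$. This gives the following corollary.

**Corollary 1.** *With probability at least $1-u^{-cs}$,*

$$\|A-\hat A\|_*\le Cu\,\|A-A_r\|_*,\qquad \|A-\hat A\|_F\le Cu\Big(\|A-A_r\|_F+\frac{\sqrt r}{s}|t_{2r}|\Big).$$

The recommended choice $s=1.5r$ thus gives a constant-factor approximation in the nuclear norm for every symmetric matrix. The second bound involves the signed trace of the tail, so cancellation between positive and negative eigenvalues improves it. In particular, it is a relative-error bound whenever $|t_{2r}|\le\sqrt s\,F_r$.

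The next result determines how fast the nuclear-norm error approaches the optimum. The upper bound is proved in Appendix B and the lower bound in Section 4.

**Theorem 2.** *If $s\ge\max\{\gamma r,s_0\}$, then*

$$1+c\sqrt{\frac rs}\;\le\;\sup_A\frac{\mathbb E\|A-\hat A\|_*}{\|A-A_r\|_*}\;\le\;1+C\sqrt{\frac rs},$$

*where the supremum is over symmetric matrices of any order and of rank greater than $r$.*

### 3.3 An optimal use of the sketch

When $s/r$ is large, it is better to invert an off-diagonal block of the core and to truncate afterwards.

**Definition 2.** Write $X=[X_1,X_2]$, where $X_1$ has $k=\lfloor s/3\rfloor$ columns. Put

$$B_0=AX_1(X_2^TAX_1)^\dagger(AX_2)^T,\qquad \tilde A=\big[(B_0+B_0^T)/2\big]_r .$$

The matrix $B_0$ is the generalized Nyström approximation (Clarkson and Woodruff, 2009; Tropp et al., 2017a), and it is computed from $X$ and $AX$ alone. The earlier $1+\varepsilon$ Frobenius guarantees that we know for its rank-$r$ versions take a second test matrix of width at least of order $r/\varepsilon^2$. We show that total width $O(r/\varepsilon)$ is enough.

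**Theorem 3.** *There are absolute constants $C,s_0$ such that, for every symmetric $A$ and every $s\ge\max\{12r,s_0\}$,*

$$\mathbb E\|A-\tilde A\|_*\le\Big(1+\frac{Cr}s\Big)\tau_r,\qquad \mathbb E\|A-\tilde A\|_F^2\le\Big(1+\frac{Cr}s\Big)F_r^2 .$$

The proof uses a deterministic lemma. Its second part is a curvature argument of the kind used for the excess risk of principal component analysis (Reiss and Wahl, 2020).

**Lemma 1.** *Let $\theta=|\lambda_r|$, and let $\Pi$ project onto the eigenvectors of $A$ with $|\lambda_i|\ge\theta/2$. For a symmetric $B$, put $\eta=\|B-A\|$ and $\nu=\|\Pi(B-A)\Pi\|$. Then*

$$\|A-[B]_r\|_*\le\tau_r+4r\eta,$$

$$\|A-[B]_r\|_F^2\le F_r^2+72r\eta^2+16\sqrt r\,\nu\min\{F_r,\sqrt r\,\theta\}.$$

*Proof.* Let $L=[B]_r$, and let $Q$ be the corresponding rank-$r$ eigenprojector of $B$. Then

$$A-L=(I-Q)A(I-Q)+Q(A-B)+(I-Q)(A-B)Q .$$

Each of the last two terms has nuclear norm at most $r\eta$. By the pinching inequality, the first has nuclear norm at most $\|A\|_*-\|QAQ\|_*$. Moreover, $\|QAQ\|_*\ge\|B\|_{(r)}-r\eta\ge\|A\|_{(r)}-2r\eta$. This proves the first bound.

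For the second, put $e=\|A-L\|_F^2-F_r^2$ and $\Delta=L-A_r$. Expanding $\|B-L\|_F^2\le\|B-A_r\|_F^2$ gives $e\le2\langle B-A,\Delta\rangle$. Since $L=LQ$, we also have $e=e_1+e_2$, where

$$e_1=\|A_r\|_F^2-\|AQ\|_F^2,\qquad e_2=\|AQ-L\|_F^2 .$$

The diagonal entries of $Q$ lie in $[0,1]$ and sum to $r$. Hence

$$e_1\ge\sum_{i>r}(\theta^2-\lambda_i^2)Q_{ii}\ge3\|(I-\Pi)AQ\|_F^2 .$$

It follows that $\|(I-\Pi)L\|_F\le\sqrt{e_1/3}+\sqrt{e_2}\le\sqrt{4e/3}$. As $L$ is symmetric, the matrix $\Delta-\Pi\Delta\Pi=L-\Pi L\Pi$ has Frobenius norm at most $2\sqrt e$. Its rank is at most $2r$.

Next, $e=\|\Delta\|_F^2-2\langle A-A_r,\Delta\rangle$ and $\Delta$ has rank at most $2r$. With $\varphi=\min\{F_r,\sqrt{2r}\,\theta\}$, this gives $\|\Delta\|_F^2\le e+2\varphi\|\Delta\|_F$, so $\|\Delta\|_F\le\sqrt e+2\varphi$. Splitting $\Delta$ into $\Pi\Delta\Pi$ and the remainder, and using $\nu\le\eta$, we get

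$$e\le2\sqrt{2r}\,\big(2\eta\sqrt e+\nu(\sqrt e+2\varphi)\big)\le \frac e2+36r\eta^2+4\sqrt{2r}\,\nu\varphi .$$

The second bound follows. ∎

*Proof of Theorem 3.* Let the columns of $V$ be an orthonormal basis of the range of $AX_1$, and put $A_\perp=(I-VV^T)A$. Almost surely $B_0=V(X_2^TV)^\dagger X_2^TA$, so

$$B_0-A=-A_\perp+V(X_2^TV)^\dagger X_2^TA_\perp . \tag{4}$$

We bound $A_\perp$ as in Halko et al. (2011). Let $j=\lfloor k/2\rfloor\ge2r$, and let $J$ consist of the first $j$ columns of the identity. Then

$$A_\perp=(I-VV^T)(A-A_j)\big(I-X_1(J^TX_1)^\dagger J^T\big).$$

Proposition 1 gives $\|A_\perp\|\prec\eta_0:=|\lambda_{j+1}|+F_j/\sqrt s$ and $\|A_\perp\|_F\prec F_j$. Applying it again, conditionally on $X_1$, gives $\|(X_2^TV)^\dagger\|\prec1$ and $\|B_0-A\|\prec\eta_0$. Since $j-r\ge cs$ and $F_j^2\le|\lambda_{j+1}|\tau_r$,

$$\eta_0\le C\min\{\tau_r/s,\;F_r/\sqrt s\}.$$

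The nuclear-norm bound now follows from Lemma 1 with $B=(B_0+B_0^T)/2$.

For the Frobenius bound we estimate $\nu$, using (4). The identity $(I-VV^T)\Pi=A_\perp A^\dagger\Pi$ gives

$$\|\Pi A_\perp\|\le\|(I-VV^T)\Pi\|\,\|A_\perp\|\le2\|A_\perp\|^2/\theta .$$

Given $X_1$, the Gaussian matrices $X_2^TV$ and $X_2^TA_\perp$ are independent. Let $m=\operatorname{rank}\Pi\le r+4F_r^2/\theta^2$. In the product $\Pi V(X_2^TV)^\dagger\cdot X_2^T\cdot A_\perp\Pi$, both outer factors have rank at most $m$. Given $X_1$ and $X_2^TV$, the product therefore involves a Gaussian matrix of size at most $m\times m$, whose expected norm is at most $2\sqrt{m/s}$. Consequently

$$\mathbb E\nu\le C\big(\eta_0^2/\theta+\eta_0\sqrt{m/s}\big).$$

Finally, $\sqrt m\,\min\{F_r,\sqrt r\,\theta\}\le3\sqrt r\,F_r$. Lemma 1 yields

$$\mathbb E\|A-\tilde A\|_F^2-F_r^2\le C\big(r\eta_0^2+r\eta_0F_r/\sqrt s\big)\le CrF_r^2/s .\qquad ∎$$

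## 4. Examples and lower bounds

Our first example shows that Theorem 1 needs both proportional oversampling and the trace term. Let $A=\operatorname{diag}(aI_r,I_N)$ and $s\ge r+2$. As $a\to\infty$, we have $M\to0$, and $P$ tends to the projector onto the range of $H$. By (2), $\Lambda_1-\hat A_{11}\to H^TEH$ and $\hat A_{22}\to0$. The error is positive semidefinite by (3), so its nuclear norm tends to $N+\operatorname{tr}(H^TEH)$. The mean of this limit is

$$N\Big(1+\frac r{s-r-1}\Big),$$

whereas $\tau_r=N$. By Fatou's lemma, the worst-case expected ratio is unbounded if $s/r\to1$. Now fix $r,s$ and let $N\to\infty$. Then $E/N\to I/s$, so $\|H^TEH\|$ has order $N$, while $F_r=\sqrt N$. Thus Algorithm 1 has no unconditional relative-error bound in the Frobenius norm.

The other two examples use the following standard entropy argument.

**Lemma 2.** *Let $\Pi$ be a uniformly random rank-$r$ projector in $\mathbb R^n$, $n\ge2$. Suppose that an observation has conditional law $\mu_\Pi$, with $\mathbb E\,\mathrm{KL}(\mu_\Pi\|\mu_0)\le h$ for a fixed law $\mu_0$. Then every rank-$r$ projector $Q$ computed from the observation satisfies*

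$$\mathbb E\|Q\Pi\|_F\le r/\sqrt n+C\sqrt{h/n}.$$

*Proof.* Write $\Pi=O\Pi_0O^T$ with $O$ uniform on $SO(n)$. For fixed $Q$, the function $f(O)=\|QO\Pi_0\|_F$ is 1-Lipschitz in the Frobenius norm, and $\mathbb Ef^2=r^2/n$. Concentration on $SO(n)$ (Meckes, 2019, Theorem 5.17) gives

$$\log\mathbb E\exp\big(x(f-r/\sqrt n)\big)\le Cx^2/n\qquad(x>0).$$

For $n=2$ this holds because $f$ is bounded. The same inequality therefore holds when the observation is drawn from $\mu_0$ independently of $\Pi$. Under the true joint law, the Donsker–Varadhan inequality gives $x(\mathbb Ef-r/\sqrt n)\le h+Cx^2/n$. We optimize over $x$. ∎

*Proof of the lower bound in Theorem 2.* Let $n=2r$ and $A=I+\varepsilon\Pi$, with $\Pi$ as in Lemma 2. Then $\tau_r=r$, and by (3)

$$\|A-\hat A\|_*=r+\varepsilon\big(r-\|P_Y\Pi\|_F^2\big).$$

The divergence of the law of $Y=A^{1/2}X$ from that of $X$ is $\frac{sr}2(\varepsilon-\log(1+\varepsilon))\le sr\varepsilon^2/4$. Since $\|P_Y\Pi\|_F\le\sqrt r$, Lemma 2 gives

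$$\mathbb E\|P_Y\Pi\|_F^2\le r/\sqrt2+C\varepsilon\sqrt{sr}.$$

For $\varepsilon=c\sqrt{r/s}$ with $c$ small, this is at most $3r/4$. Hence $\mathbb E\|A-\hat A\|_*\ge(1+\varepsilon/4)\tau_r$ for some value of $\Pi$. ∎

The last example shows that the rate in Theorem 3 is optimal. It uses a spiked Wigner matrix, as do Simchowitz et al. (2018) for adaptive queries. Clarkson and Woodruff (2009) prove a related space lower bound for the Frobenius norm.

**Theorem 4.** *Let $s\ge r$. Consider any randomized method that chooses $s$ vectors independently of $A$, observes their products with $A$, and returns a matrix $L$ of rank at most $r$. There is an absolute constant $c>0$ such that each of the inequalities*

$$\mathbb E\|A-L\|_*\ge\Big(1+\frac{cr}s\Big)\tau_r,\qquad \mathbb E\|A-L\|_F^2\ge\Big(1+\frac{cr}s\Big)F_r^2$$

*holds for some symmetric $A$ of order $O(s)$ and rank greater than $r$.*

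*Proof.* Let $n=C_1s$ for a large integer constant $C_1$, and let $A=14\Pi+\Xi$. Here $\Pi$ is as in Lemma 2, and $\Xi$ is an independent GOE matrix with off-diagonal variance $1/n$ and diagonal variance $2/n$. For large $n$ we have $\mathbb E\|\Xi\|\le3$.

Condition on the randomness of the method. By orthogonal invariance, we may assume that it observes the first $s$ columns of $A$. The expected divergence of their conditional law from that of the first $s$ columns of $\Xi$ is at most $\frac n2\cdot14^2\cdot\frac{rs}n$. Let $Q$ be a rank-$r$ projector with $QL=L$. For large $C_1$, Lemma 2 gives $\mathbb E\|Q\Pi\|_F\le\sqrt r/2$. Hence

$$d:=\sqrt r\,(14-2\|\Xi\|)-14\|Q\Pi\|_F$$

satisfies $\mathbb Ed\ge\sqrt r$.

We have $\sigma_r(A)\ge14-\|\Xi\|$ and $\|QA\|_F\le14\|Q\Pi\|_F+\sqrt r\,\|\Xi\|$. Since $(I-Q)(A-L)=A-QA$, it follows that

$$\|A-L\|_*\ge\tau_r+\|A_r\|_*-\sqrt r\,\|QA\|_F\ge\tau_r+\sqrt r\,d,$$

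$$\|A-L\|_F^2\ge F_r^2+\|A_r\|_F^2-\|QA\|_F^2\ge F_r^2+\max\{d,0\}^2 .$$

The last step also uses $\|A_r\|_F\ge\|QA\|_F$. Both excess errors thus have mean at least $r$. On the other hand, $\mathbb E\tau_r\le\mathbb E\|\Xi\|_*\le2n$ and $\mathbb EF_r^2\le\mathbb E\|\Xi\|_F^2\le2n$. Averaging over $A$ gives both claims with the factor $1+r/(2n)$. ∎

## 5. Conclusions

Truncating a proportionally oversampled Gaussian core gives a relative-error Nyström approximation of every symmetric matrix in the nuclear norm. No spectral gap, decay or sign condition is needed. The method is suited to small sketches, since any fixed ratio $s/r>1$ gives a constant factor. For high accuracy, its sketch size $\Theta(r/\varepsilon^2)$ exceeds the optimal $\Theta(r/\varepsilon)$, which Definition 2 attains in both the nuclear and the Frobenius norm.

We have not optimized the constants, and their sharp dependence on $\gamma$ as $\gamma\downarrow1$ remains open. Nakatsukasa and Park also run their algorithm with sparse and trigonometric test matrices. Our proof uses the independence and Gaussian distribution of the columns of $X$, and does not cover those choices.

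## Appendix A: Proof of Theorem 1

In view of (2), the main task is to bound $\sigma_r(W)$ from below. The idea is as follows. If $\sigma_r(W)$ is small, then $W$ has more than $s-r$ eigenvalues near zero, and every principal minor of order $s-1$ has a large approximate null space. Some deleted column must be almost orthogonal to that space. We show that its projection is a Gaussian vector with many large variances, so this is unlikely. The counting of eigenvalues through minors follows Erdős, Schlein and Yau (2009).

Put

$$\ell_j=|\lambda_j|+F_j/\sqrt s+|t_j|/s,\qquad p=s-r,\qquad m=r+\lfloor p/2\rfloor,\qquad q=m-r+1 .$$

Then $m\le s-1$, and both $s-m$ and $q$ are at least $p/2\ge cs$.

**Lemma 3.** *Let $X'$ be $X$ with one column deleted, and let $W'=X'^TAX'$. There are an $m$-dimensional subspace $\mathcal T\subset\mathbb R^{s-1}$ and a tame variable $\xi'$, both functions of $X'$, such that*

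$$\ell_m\le\xi'\big(\|AX'v\|+\|W'v\|\big)\qquad\text{for all unit }v\in\mathcal T .$$

*Proof.* Let $\mathcal T$ be spanned by $m$ leading right singular vectors of $AX'$, and put $\sigma=\sigma_m(AX')$. Then $\sigma\le\|AX'v\|$ for all unit $v\in\mathcal T$. Let $G'$ consist of the first $m$ rows of $X'$. We have $\sigma\ge|\lambda_m|\sigma_m(G')$, so $|\lambda_m|\prec\sigma$ by Proposition 1(c).

Apply Proposition 1(a) to $(A-A_m)^2$, and evaluate the quadratic form at the $m$-th right singular vector of $AX'$. For a tame $\xi$, this gives

$$F_m^2/s\le\sigma^2+\xi\big(\lambda_m^2+|\lambda_m|F_m/\sqrt s\big).$$

Solving this quadratic inequality shows that $F_m/\sqrt s\prec\sigma+|\lambda_m|\prec\sigma$. Finally,

$$\frac{t_m}sv=W'v-X'^TA_mX'v-\Big(X'^T(A-A_m)X'-\frac{t_m}sI\Big)v .$$

The second term has norm at most $\|G'\|\,\|AX'v\|$, and $\|G'\|\prec1$. The matrix in the third term has norm $\prec|\lambda_m|+F_m/\sqrt s\prec\sigma$. Adding the three estimates proves the lemma. ∎

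**Proposition 2.** *We have $\ell_r\prec\sigma_r(W)$.*

*Proof.* We first show that $\ell_m\prec\sigma_r(W)$, for which we may assume $\ell_m>0$. Fix $u\ge1$ and put $\eta=\ell_m/(2u^2)$.

Let $x_j$ be column $j$ of $X$, and let $X^{(j)}$ consist of the other columns. Put $W^{(j)}=X^{(j)T}AX^{(j)}$ and $b_j=X^{(j)T}Ax_j$. Let $\Pi_j$ be the spectral projector of $W^{(j)}$ for $[-\eta,\eta]$, and let $\mathcal T_j,\xi_j$ be given by Lemma 3.

Suppose that $\sigma_r(W)\le\eta$. Then $W$ has at least $p+1$ eigenvalues in $[-\eta,\eta]$. By interlacing, every $\Pi_j$ has rank at least $p$. The Schur complement formula gives

$$\big((W-\mathrm i\eta I)^{-1}\big)_{jj}=\Big(W_{jj}-\mathrm i\eta-b_j^T(W^{(j)}-\mathrm i\eta I)^{-1}b_j\Big)^{-1}.$$

The expression inverted on the right has imaginary part of modulus at least $\|\Pi_jb_j\|^2/(2\eta)$. Therefore

$$\frac{p+1}{2\eta}\le\operatorname{Im}\operatorname{tr}(W-\mathrm i\eta I)^{-1}\le\sum_{j=1}^s\frac{2\eta}{\|\Pi_jb_j\|^2}.$$

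Hence some $j$ satisfies

$$\operatorname{rank}\Pi_j\ge p\qquad\text{and}\qquad\|\Pi_jb_j\|^2\le4\eta^2s/p . \tag{5}$$

Now fix $j$, and condition on a value of $X^{(j)}$ for which $\operatorname{rank}\Pi_j\ge p$ and $\xi_j\le u$. The intersection of $\mathcal T_j$ with the range of $\Pi_j$ has dimension at least $m+p-(s-1)=q$. By Lemma 3, each unit vector $v$ in this intersection satisfies

$$\|AX^{(j)}v\|\ge\ell_m/u-\eta\ge u\eta .$$

Thus $AX^{(j)}\Pi_j$ has $q$ singular values that are at least $u\eta$. The column $x_j$ is independent of $X^{(j)}$, and $\Pi_jb_j=(AX^{(j)}\Pi_j)^Tx_j$. So $\|\Pi_jb_j\|^2$ stochastically dominates $u^2\eta^2\chi_q^2/s$. The conditional probability of (5) is then at most

$$\Pr\big[\chi_q^2\le4s^2/(pu^2)\big]\le(C/u)^q .$$

A union bound over $j$ yields

$$\Pr\big[\sigma_r(W)\le\ell_m/(2u^2)\big]\le s\Pr[\xi'>u]+s(C/u)^q .$$

This holds for all $u\ge1$, and $q\ge cs$. Hence $\ell_m\prec\sigma_r(W)$.

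It remains to pass from $m$ to $r$. Let $G$ consist of the first $m$ rows of $X$. By Weyl's inequality,

$$\sigma_m(G)^2|\lambda_r|\le\sigma_r(X^TA_mX)\le\sigma_r(W)+\|X^T(A-A_m)X\| .$$

Proposition 1 now gives $|\lambda_r|\prec\sigma_r(W)+\ell_m\prec\sigma_r(W)$. Since $m-r\le s$, we have $\ell_r\le3|\lambda_r|+\ell_m$, and the result follows. ∎

*Proof of Theorem 1.* Proposition 1 gives $\|H\|\prec1$ and $\|E\|+\|\Lambda_2G_2\|\prec\ell_r$. Proposition 2 gives $\|M\|\prec1/\ell_r$. Hence

$$\|H\|+\|ME\|+\|MG_2^T\Lambda_2\|\prec1 . \tag{6}$$

We insert this in (2) and use $\sigma_i(W-[W]_r)\le\sigma_i(E)$. With one tame factor for all $j$, we obtain

$$\|A_r-\hat A\|_{(j)}\prec\|E\|_{(j)}+\|\Lambda_2G_2\|_{(j)} .$$

Split the tail as $(A_{2r}-A_r)+(A-A_{2r})$. The first part involves only $r$ rows of $X$, which form a matrix of norm $\prec1$. Its contribution to the right side is therefore $\prec\|A-A_r\|_{(j)}$. By Proposition 1, the second part contributes $\prec j(|\lambda_{2r+1}|+\kappa)$. For $j\le r$ we have $j|\lambda_{2r+1}|\le\|A-A_r\|_{(j)}$. For $j>r$ we have $\|A_r-\hat A\|_{(j)}\le2\|A_r-\hat A\|_{(r)}$, because $A_r-\hat A$ has rank at most $2r$. Thus, simultaneously for all $j$,

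$$\|A_r-\hat A\|_{(j)}\prec\|A-A_r\|_{(j)}+\kappa\min\{j,r\}. \tag{7}$$

Ky Fan's dominance theorem and the triangle inequality complete the proof. ∎

## Appendix B: Proof of the upper bound in Theorem 2

We show that $\hat A$ is nearly a best rank-$r$ approximation of a matrix close to $A$. Write

$$R=A-\hat A,\qquad \tau=\tau_r,\qquad \theta=|\lambda_r|,\qquad w=\sigma_r(W).$$

If $\theta\le\tau/s$, then $F_{2r}^2\le\theta\tau$ gives $\kappa\le2\tau/s$. By (7), $\|R\|_*-\tau\le2r\|A_r-\hat A\|\prec r\tau/s$, which suffices. We therefore assume $\theta>\tau/s$.

Put $\beta=\min\{\theta,\tau/r\}$, so that $r\le\tau/\beta\le s$. Define diagonal matrices $D$ and $K$ by

$$D_{ii}=\min\big\{1,\sqrt{|\lambda_i|/\beta}\big\}\quad(i\ge1),\qquad K_{ii}=\operatorname{sign}(\lambda_i)\max\{|\lambda_i|,\beta\}\quad(i>r).$$

Then $D=\operatorname{diag}(I,D_2)$ and $\Lambda_2=D_2KD_2$. Checking the two possible values of $\beta$ gives

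$$\|K\|\le\theta,\qquad\|K\|_{(r)}\le2r\beta,\qquad\operatorname{tr}D^2\le2\tau/\beta\le2s .$$

In particular, $\|DX\|\prec1$. Let $S=XX^T$ and $\delta=\|D(S-I)D\|$. The matrix $DSD$ is the sample covariance of $s$ observations from $N(0,D^2)$, and $\|D\|=1$. The moment bound of Koltchinskii and Lounici (2017) gives

$$(\mathbb E\delta^2)^{1/2}\le C\max\Big\{\sqrt{\frac{\operatorname{tr}D^2}s},\frac{\operatorname{tr}D^2}s\Big\}\le C\sqrt{\frac{\tau}{\beta s}} . \tag{8}$$

**Lemma 4.** *We can write $R=DR_0D$ and $Z=DZ_0$, where $\|R_0\|\prec w$, $\|R_0\|_{(r)}\prec r\beta$ and $\|Z_0\|\prec1$.*

*Proof.* Let $\Gamma=D_2G_2$. Then $\|\Gamma\|\prec1$, $E=\Gamma^TK\Gamma$ and $\Lambda_2G_2=D_2K\Gamma$. By (2), we may take for $R_0$ the symmetric matrix with blocks

$$(R_0)_{11}=\Lambda_1-\hat A_{11},\qquad(R_0)_{21}=-K\Gamma(P-ME)H,\qquad(R_0)_{22}=K-K\Gamma M\Gamma^TK .$$

Proposition 2 gives $\theta\prec w$, so $\|M\|\,\|K\|\prec1$. Together with (2) and (6), this gives $\|R_0\|_{(j)}\prec\|K\|_{(j)}$ for all $j$, and both bounds on $R_0$ follow. Since $Z=AXMU$, we may take the two blocks of $Z_0$ to be $H^T(I-EM)U$ and $K\Gamma MU$. Both have norm $\prec1$. ∎

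**Lemma 5.** *We have $\|R\|_*-\tau\prec\delta r\beta$.*

*Proof.* The variable $\zeta=\|Z_0\|^2+\|R_0\|^2/w^2$ is tame. If $\zeta\delta>1/2$, then

$$\|R\|_*-\tau\le2\|A_r-\hat A\|_{(r)}\le2\|R_0\|_{(r)}+2\|K\|_{(r)}\prec r\beta\le2\zeta\delta r\beta .$$

Assume from now on that $\zeta\delta\le1/2$. By (1), $Z^TSZ=I$, and so $Z^TZ\succeq(1-\zeta\delta)I$. Hence

$$\|Z^\dagger\|\le\sqrt2,\qquad\sigma_r(\hat A)\ge(1-\zeta\delta)w\ge w/2 . \tag{9}$$

*The residual is almost orthogonal to $\hat A$.* We have $RSZ=RXU=AXU-AXMWU=0$. Therefore

$$RZ=R(I-S)Z=DR_0\cdot D(I-S)D\cdot Z_0 .$$

This matrix has $r$ columns, so $\|RZ\|_*\le\delta\|R_0\|_{(r)}\|Z_0\|$. Let $Q=ZZ^\dagger$ and $R'=(I-Q)R(I-Q)$. By (9) and Lemma 4,

$$\|R-R'\|_*\le2\|RQ\|_*\prec\delta r\beta . \tag{10}$$

*The residual has no eigenvalue much larger than $w$.* Suppose that $Rv=\rho v$, where $\|v\|=1$ and $|\rho|>w$. Then $v=Db$ with $b=R_0Dv/\rho$, and $\|b\|^2\le\zeta$. Thus $\|X^Tv\|^2\ge1-\zeta\delta\ge1/2$. Moreover,

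$$(X^TRX)X^Tv=\rho X^Tv+X^TDR_0\cdot D(S-I)D\cdot b .$$

The matrix $X^TRX=W-[W]_r$ has norm at most $w$. It follows that $|\rho|\le w+\sqrt{2\zeta}\,\delta\,\|DX\|\,\|R_0\|$. Combining this with (9) and Lemma 4 gives

$$\|R\|-\sigma_r(\hat A)\prec\delta w . \tag{11}$$

*Comparison of singular values.* Let $A'=\hat A+R'$. The two summands act on orthogonal subspaces, so the nonzero singular values of $A'$ are those of $\hat A$ together with those of $R'$. Suppose that $j$ of the $r$ largest come from $R'$. Each of these is at least $\sigma_r(\hat A)\ge w/2$, so

$$jw\le2\|R'\|_{(r)}\le2\|R_0\|_{(r)}\prec r\beta .$$

The remaining singular values of $A'$ include $j$ from $\hat A$ and all but $j$ from $R'$. Hence

$$\|R'\|_*-j\big(\|R\|-\sigma_r(\hat A)\big)\le\|A'-[A']_r\|_*\le\|A'-A_r\|_*\le\tau+\|R-R'\|_* .$$

By (10) and (11),

$$\|R\|_*-\tau\le2\|R-R'\|_*+j\big(\|R\|-\sigma_r(\hat A)\big)\prec\delta r\beta+\delta jw\prec\delta r\beta .\qquad ∎$$

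*Proof of the upper bound in Theorem 2.* For $s\ge s_0$, the tame factor in Lemma 5 has bounded second moment. The Cauchy–Schwarz inequality, (8) and $\beta\le\tau/r$ give

$$\mathbb E\|R\|_*-\tau\le Cr\beta\sqrt{\frac\tau{\beta s}}\le C\tau\sqrt{\frac rs}.\qquad ∎$$

## References

A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. *SODA*, 2013.

R. Bhattacharjee, C. Musco and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

Y. Chen, Y. Nakatsukasa, A. Narendran and T. Park. Nyström method for symmetric indefinite matrices. arXiv:2608.20531, 2026.

K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.

E. N. Epperly. Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929, 2025.

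L. Erdős, B. Schlein and H.-T. Yau. Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Annals of Probability*, 37, 2009.

A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *Journal of Machine Learning Research*, 17, 2016.

N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23, 2017.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Y. Nakatsukasa and T. Park. Randomized low-rank approximation for symmetric indefinite matrices. *SIAM Journal on Matrix Analysis and Applications*, 44, 2023. arXiv:2212.01127.

M. Reiss and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48, 2020.

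M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

W. Swartworth and D. P. Woodruff. Optimal eigenvalue approximation via sketching. *STOC*, 2023.

M. Tang, Y. Park and C. E. Priebe. Out-of-sample extension for latent position graphs. arXiv:1305.4893, 2013.

J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017a.

J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*, 2017b.

C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2001.
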